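# The Capacity of Decentralized Secure Aggregation with Groupwise Keys Is Unchanged by Sublinear Communication Between Disjoint Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized secure aggregation (DSA), each of $K$ users holds an input of $L$ symbols, broadcasts one message, and recovers the sum of the inputs. Li *et al.* found the capacity when every $G$ users share an independent key and one passive coalition of $T+1$ users pools its data. With $n=K-T-1$ and $2\le G\le n$, the optimal communication rate is $1$ and the optimal key rate is $(n-1)/\binom nG$.

We ask, for $n\ge3$, how much more collusion these rates can withstand. We allow any number of disjoint passive coalitions, each of at most $T+1$ users, to run an interactive protocol after hearing the broadcast. If they exchange $o(L)$ symbols, the capacity region is unchanged, with perfect security against each coalition and statistical security against all of them together. This holds even when they jointly possess every key. If they exchange $CL$ symbols with $C>0$, the key rate must increase. For $3\le G\le n$ and communication rate $1$, we determine the optimal key rate within a factor $2G^2$ for every $C$, and exactly when $G=n$. Nonlinear coding is necessary: $n-2$ exchanged symbols break every linear scheme, unless $G=2$ and the keys are as long as the inputs. Our schemes for $G\ge3$ are not explicit.

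## I. Introduction

Secure aggregation lets the participants in federated learning add their model updates without disclosing them [2]. Its information-theoretic version asks how much communication and secret key are needed against an adversary of unlimited computing power. Zhao and Sun [3] answered this question for a central server. Zhang *et al.* [4] treated decentralized secure aggregation (DSA), in which every user recovers the sum.

Groupwise keys, each shared by $G$ users, remove the need for a trusted dealer [3]. Li *et al.* [1] characterized DSA with such keys when a user may collude with $T$ others. The optimal key rate is $(K-T-2)/\binom{K-T-1}{G}$ for $2\le G<K-T$, and the task is infeasible for larger $G$. Later work gives explicit optimal schemes with pairwise keys [5], and treats hierarchical networks [6] and interactive summation [7].

As far as we know, this literature does not limit the communication among colluders. Its guarantees also stop abruptly at the threshold. In Example 2 of [1], a permitted coalition learns a symbol of a private input as soon as one further user sends it one symbol. To protect two users against all the others, the theorem of [1] must be applied with $T=K-3$. It then requires pairwise keys as long as the input and rules out every $G\ge3$.

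We show that this cost arises only when the colluders exchange an amount of data proportional to the input length. Below that amount, the rates of [1] suffice against any number of disjoint coalitions.

The closest security notions come from leakage-resilient secret sharing [8]–[11], in particular the bounded collusion protocols of Kumar, Meka and Sahai [9], [10], which also allow overlapping coalitions. There, a dealer who knows the secret chooses correlated shares. DSA has no dealer: the keys are prescribed, the masks are computed locally and must cancel, and attaining capacity permits no constant-factor loss in key length. Goyal *et al.* [12] use small-bias masks against two parties with bounded communication, and we borrow that idea.

### A. Summary of Contributions

Let $n=K-T-1\ge3$ and $2\le G\le n$.

- We attain the capacity region of [1] with additional statistical security against disjoint coalitions that exchange $o(L)$ symbols. We prove that this fails at every positive collusion rate.
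- For $G\ge3$ and communication rate $1$, we bound the optimal key rate at every collusion rate. The bounds coincide for $G=n$, have the same asymptotic slope, and always differ by a factor of at most $2G^2$.
- We prove that linear schemes can meet the new requirement only with pairwise keys of full length.

*Paper Organization.* Section II gives the model and Section III the results. Sections IV and V contain the schemes and the converse. Section VI concludes.

*Notation.* We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$, $Z_{\mathcal A}=(Z_k)_{k\in\mathcal A}$ and $x_+=\max\{x,0\}$. Asymptotic notation refers to $L\to\infty$, with $K,T,G$, the field size $q$ and the rates fixed.

## II. Problem Statement

The users, keys and messages are those of [1]. User $k\in[K]$ has an input $W_k\in\mathbb F_q^L$. Each $G$-subset $\mathcal G\subseteq[K]$ shares a uniform key $S_{\mathcal G}\in\mathbb F_q^{L_S}$. The keys are independent of one another and of the inputs. User $k$ holds $Z_k=(S_{\mathcal G})_{\mathcal G\ni k}$ and broadcasts
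$$X_k=f_k(W_k,Z_k)\in\mathbb F_q^{L_X}.$$
Let $X=(X_1,\dots,X_K)$. For all values of the inputs and keys, each user $k$ must recover $\sum_uW_u$ from $(X,W_k,Z_k)$. A scheme is *linear* if every $f_k$ is $\mathbb F_q$-linear.

Throughout, $T\ge0$ and
$$t=T+1,\qquad n=K-t\ge3,\qquad 2\le G\le n.$$
We put
$$B=\binom nG,\qquad F=\binom{n-2}{G-2},\qquad R_0=\frac{n-1}{B}.$$
A set of $t$ users misses $B$ keys. It misses $F$ of the keys shared by any two given users outside it. Double counting gives
$$\frac{G(G-1)}F=\frac{n(n-1)}B.\tag{1}$$

**Security model.** All users follow the scheme. An *attack of cost $c$* consists of disjoint coalitions, each of at most $t$ users, and a protocol among them. Coalition $\mathcal A$ knows $(W_{\mathcal A},Z_{\mathcal A},X)$. The coalitions write at most $c$ symbols of $\mathbb F_q$ in total on a common board, whose contents determine who acts next. Finally, one coalition outputs a bit. Every symbol, and the output bit, may be any function of the board and the acting coalition's knowledge.

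Two input tuples $w,w'$ are *equivalent* for an attack if they have the same sum and agree on all members of its coalitions. A scheme is *$(c,\varepsilon)$-secure* if
$$\big|\Pr[\text{output}=1\mid W=w]-\Pr[\text{output}=1\mid W=w']\big|\le\varepsilon\tag{2}$$
for every attack of cost $c$ and all equivalent $w,w'$. By averaging, (2) then also holds for attacks with shared random coins.

The security constraint of [1] is exactly $(0,0)$-security. It says that, for a single coalition $\mathcal A$, the law of $(Z_{\mathcal A},X)$ depends on $w$ only through $w_{\mathcal A}$ and the sum.

**Performance metrics.** A triple $(R_X,R_S,C)$ with $C>0$ is achievable if there is a sequence of $(CL,o(1))$-secure schemes with $L\to\infty$, $L_X\le R_XL$ and $L_S\le R_SL$. We call $C$ the *collusion rate*. For $C\ge0$, let $\mathcal R^*(C)$ be the set of pairs $(R_X,R_S)$ such that $(R_X,R_S,C)$ lies in the closure of the achievable triples. Let
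$$R_S^*(C)=\min\{R_S:(1,R_S)\in\mathcal R^*(C)\}.$$

*Remark 1.* A transcript of $o(L)$ symbols can add only $o(L)$ symbols to what a coalition knows, so a requirement of vanishing leakage *rate* would be met trivially. Such a requirement still lets the colluders read a chosen input symbol or confirm a guessed input. Condition (2) excludes both. The omitted case $n=2$ needs no new scheme, since $K-2$ colluders then form one permitted coalition.

## III. Main Results

**Theorem 1.** *Let $n\ge3$ and $2\le G\le n$. Then*
$$\mathcal R^*(0)=\{(R_X,R_S):R_X\ge1,\ R_S\ge R_0\}.$$
*For every budget $c(L)=o(L)$, there is a sequence of schemes with $L_X=L$ and $L_S/L\to R_0$ that are both $(0,0)$-secure and $(c(L),o(1))$-secure. For $C>0$, every pair in $\mathcal R^*(C)$ has $R_S>R_0$.*

**Theorem 2.** *Let $3\le G\le n$ and $C\ge0$. Then*
$$R_S^*(C)\ge\max\left\{\frac{n-1+C}{B},\ \frac CF\right\},\tag{3}$$
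$$R_S^*(C)\le\min\left\{R_0\big(1+n(n+1)C\big),\ 2R_0(1+nC),\ \frac{n-1+C}{F}\right\}.\tag{4}$$
*For $G=n$, the entire region is*
$$\mathcal R^*(C)=\{(R_X,R_S):R_X\ge1,\ R_S\ge n-1+C\}.$$

**Theorem 3.** *Let $n\ge3$ and $2\le G\le n$. If a linear scheme is $(n-2,\varepsilon)$-secure for some $\varepsilon<1$, then $G=2$ and $L_S\ge L$.*

We note three consequences.

*1) The number of colluders.* Take $T=0$ and $K\ge4$. For every $2\le G\le K-1$, the key rate needed without collusion also suffices against $K-2$ users who exchange $o(L)$ symbols. For $K=20$ and $G=9$, this rate is $18/92378$. With unlimited exchange, [1] requires rate $8$ against eleven users and shows that twelve cannot be tolerated.

*2) The price of a positive collusion rate.* For $G\ge3$, Theorem 2 gives $R_S^*(C)-R_0=\Theta(C)$ uniformly in $C>0$, and $R_S^*(C)/C\to1/F$ as $C\to\infty$. By (1), the middle term of (4) equals $2R_0+2G(G-1)C/F$. It is therefore at most $2G^2$ times the right side of (3), whatever $K$, $T$ and $C$ are.

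*3) Linear and nonlinear schemes.* Linear schemes attain capacity in [1]. In the present model they lose a factor of at least $n/2$ in key rate when $G=2$ and $C\to0$. When $G\ge3$, they fail at all rates.

## IV. Achievable Scheme

### A. Motivating Examples

**Example 1** ($K=5$, $T=1$, $G=2$). In Example 2 of [1], over $\mathbb F_5$,
$$X_1=W_1+\sum_{u=2}^5\mathbf H_{\{1,u\}}S_{\{1,u\}},$$
and $\mathbf H_{\{1,2\}}$ has columns $(2,4,2)^{\mathsf T}$ and $(3,0,1)^{\mathsf T}$. The row vector $\lambda=(1,1,2)$ annihilates both. If user 5 sends the symbol $\lambda\mathbf H_{\{1,5\}}S_{\{1,5\}}$ to coalition $\{3,4\}$, that coalition learns $\lambda W_1$.

Suppose the scheme is repeated many times. The vector of exposed symbols is then masked by a sum of two vectors, one known to $\{3,4\}$ and the other to user 5. Our repair adds a third vector, which users 1 and 2 expand from a short shared seed. If this vector has small bias, no short conversation between the two sides distinguishes it from a uniform one. $\lozenge$

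**Example 2** ($K=5$, $T=0$, $G=3$). Here $R_0=3/4$, and users 3, 4 and 5 together hold every key. We cut each key into three pieces of about $L/4$ symbols, one for each pair of its holders. Users 1 and 2 compress their pieces of $S_{\{1,2,3\}},S_{\{1,2,4\}},S_{\{1,2,5\}}$ into a pairwise key of about $L/2$ symbols. This is as much as the two pieces missed by each colluder can supply. The other pairs do likewise. We will show that, with a suitable nonlinear compression, the derived keys serve almost as well as true pairwise keys. $\lozenge$

### B. Reduction to Product Tests

Fix users $i<j$. Let $w^\beta$ be the input tuple obtained from $w$ by adding $\beta$ to $w_i$ and subtracting $\beta$ from $w_j$. A *product test* for $(i,j)$ is a function
$$\prod_{\mathcal A}g_{\mathcal A}(Z_{\mathcal A},X),\qquad 0\le g_{\mathcal A}\le1,$$
where $\mathcal A$ ranges over a partition of $[K]\setminus\{i,j\}$ into coalitions of size at most $t$. Its *advantage* is the largest difference, over $w$ and $\beta$, between its expectations on inputs $w$ and $w^\beta$.

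**Lemma 1.** *If all product tests have advantage at most $\delta$, the scheme is $(c,Kq^c\delta)$-secure.*

*Proof.* Equivalent inputs are joined by at most $K$ steps $w\to w^\beta$, each involving two users outside all coalitions. For one step, add silent singleton coalitions to cover $[K]\setminus\{i,j\}$. The colluders' inputs are the same before and after the step. A given transcript occurs with output $1$ exactly when each coalition's knowledge is consistent with its own actions. The indicator of this event is a product test, and there are at most $q^c$ transcripts. ∎

In the next three subsections we assume $q\ge\max\{K,D\}$, where $D=\binom{K-2}{G-2}$. This loses nothing. Grouping symbols into elements of a fixed extension field preserves sums and rates, and Lemma 1 uses only the number of transcripts.

### C. A Scheme with Pairwise Keys

We use two parameter choices,
$$(m,r)=(n,n)\qquad\text{or}\qquad(m,r)=(\lceil n/2\rceil,1).$$
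Let $L=m\ell$, and view the inputs as $m\times\ell$ matrices. Choose Vandermonde columns $v_1,\dots,v_K\in\mathbb F_q^m$, any $m$ of which are independent. Decompose the input space as $\mathcal V_1\oplus\dots\oplus\mathcal V_r$. For $r=n$, take $\mathcal V_h=\{v_hb:b\in\mathbb F_q^{1\times\ell}\}$. For $r=1$, take $\mathcal V_1$ to be the whole space.

Let $d\ge1$. Following [13], define $\gamma_h:\mathbb F_{q^d}^2\to\mathcal V_h$, in any basis, by
$$\gamma_h(x,y)=\big(\operatorname{Tr}(x^ky)\big)_{0\le k<\dim\mathcal V_h},$$
where $\operatorname{Tr}$ is the trace to $\mathbb F_q$. For a nontrivial additive character $\chi$ of $\mathcal V_h$, the average of $\chi(\gamma_h(x,y))$ over $y$ vanishes unless $x$ is a root of a fixed nonzero polynomial of degree less than $L$. Hence a uniform seed $\sigma$ satisfies
$$|\mathbb E\,\chi(\gamma_h(\sigma))|\le Lq^{-d}.\tag{5}$$

Suppose that each pair $k<u$ shares an independent uniform key
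$$E_{\{k,u\}}=(a_{ku},a_{uk},\sigma^1_{ku},\dots,\sigma^r_{ku})$$
of $2\ell+2dr$ symbols, where $a_{ku},a_{uk}\in\mathbb F_q^{1\times\ell}$ and the $\sigma^h_{ku}$ are seeds. Put $\Gamma_{ku}=\sum_h\gamma_h(\sigma^h_{ku})$ and $\Gamma_{uk}=-\Gamma_{ku}$. The messages are
$$X_k=W_k+\sum_{u\ne k}\big(v_ua_{ku}-v_ka_{uk}+\Gamma_{ku}\big).\tag{6}$$
They sum to $\sum_kW_k$, so recovery holds. The linear part of (6) is an MDS combination of zero-sum masks, of the kind used in [5], [7].

**Lemma 2.** *Scheme (6) has the following properties.*

*(a) Let $|\mathcal A|\le t$, and fix the keys of all pairs that meet $\mathcal A$. The law of $X$ depends on $w$ only through $w_{\mathcal A}$ and the sum.*

*(b) If each coalition sees only $X$ and the keys of pairs that meet it, every product test for $(i,j)$ has advantage at most $2rLq^{-d}$. This holds for any fixed values of the keys of pairs disjoint from $\{i,j\}$.*

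*Proof.* For row vectors $\mathbf b=(b_1,\dots,b_K)$, write $V\mathbf b=\sum_uv_ub_u$. Let $\tau(\mathbf b)$ be the translation of the keys that adds $b_u$ to $a_{iu}$ for each $u\ne i$, and subtracts $b_u$ from $a_{ju}$ for each $u\ne j$. By (6), it adds $V\mathbf b$ to $X_i$, subtracts $V\mathbf b$ from $X_j$, and preserves the other messages. It preserves the keys of every user $u\notin\{i,j\}$ with $b_u=0$, and the keys of all pairs disjoint from $\{i,j\}$.

(a) Let $i,j\notin\mathcal A$. At least $m$ indices lie outside $\mathcal A$, so any $\beta$ equals $V\mathbf b$ for some $\mathbf b$ that vanishes on $\mathcal A$. The translation $\tau(\mathbf b)$ preserves the conditional law of the keys and turns the messages for $w$ into those for $w^\beta$. Such steps connect all inputs with the same $w_{\mathcal A}$ and the same sum.

(b) By the direct sum decomposition, it suffices to prove the bound $2Lq^{-d}$ for $\beta\in\mathcal V_h$. We first group the coalitions into two sides $\mathcal P,\mathcal Q$ and find linear maps $\mathbf b',\mathbf b''$ on $\mathcal V_h$ such that
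$$V\mathbf b'(\zeta)=V\mathbf b''(\zeta)=\zeta,\qquad \mathbf b'(\zeta)|_{\mathcal Q}=0,\qquad \mathbf b''(\zeta)|_{\mathcal P}=0.\tag{7}$$

If $r=n$, let $\mathcal P$ be the coalition containing user $h$, or the empty set if $h\in\{i,j\}$. Take $\mathbf b'$ supported on position $h$. The map $\mathbf b''$ exists because at least $n=m$ indices lie outside $\mathcal P$.

If $r=1$, add the coalitions one at a time to the currently smaller side. The sizes of the sides differ by at most $t$, so each has at most $(K-2+t)/2=K-1-n/2$ users. At least $m$ indices lie outside each side, and both maps exist.

Now fix all seeds except $\sigma^h_{ij}$, which no coalition holds. Let $X(a,\zeta)$ be the messages on input $w$ when $\gamma_h(\sigma^h_{ij})$ is replaced by $\zeta\in\mathcal V_h$. Let $P(\zeta)$ be the expectation of the test over the unfixed variables $a$. The two expectations to be compared are $\mathbb EP(\gamma_h(\sigma))$ and $\mathbb EP(\gamma_h(\sigma)+\beta)$.

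In the average defining $P(\zeta)$, translate $a$ by $\tau\big(\mathbf b''(\xi)-\mathbf b'(\zeta+\xi)\big)$, with $\xi$ uniform on $\mathcal V_h$. By (7), the messages become $X(a,0)$. The keys of $\mathcal P$ now depend only on $(a,\zeta+\xi)$, and those of $\mathcal Q$ only on $(a,\xi)$. Thus
$$P(\zeta)=\mathbb E_a\mathbb E_\xi\,\phi_a(\zeta+\xi)\,\psi_a(\xi)$$
for some functions $\phi_a,\psi_a:\mathcal V_h\to[0,1]$. Cauchy–Schwarz and Parseval's identity give $\sum_\chi|\widehat P(\chi)|\le1$. By (5), both expectations are within $Lq^{-d}$ of the mean of $P$. ∎

### D. Deriving Pairwise Keys

Let $\mathcal Y=\mathbb F_q^{D\times p}$, with uniform distribution $\mu$. Call a function on $\mathcal Y$ *blind* if it ignores some set of $F$ rows. Let $\Psi$ be the class of finite products of $[0,1]$-valued blind functions. These are weighted versions of the cylinder intersections of [14].

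It is not enough to make a derived key hard to compute, because one of its two owners may be a colluder who sees every row. Part (b) below handles that colluder. It is a dense model theorem in the sense of Green and Tao [15], and its duality step is that of [16], [17]. For dense models of random sets, see [18], [19]. Here we need an exponentially small error together with the exact uniformity in part (a).

**Lemma 3.** *Let $1\le s<p$. There are a map $\Phi:\mathcal Y\to\mathbb F_q^{F(p-s)}$ and numbers $\eta(e)$, whose average over $e\in\mathbb F_q^{F(p-s)}$ is $O(pq^{-Fs/2})$, with the following properties.*

*(a) If any $F$ rows are uniform and the others are fixed, the value of $\Phi$ is uniform.*

*(b) Let $\nu_e$ be uniform on $\Phi^{-1}(e)$. For every $e$ and every $g:\mathcal Y\to[0,1]$, there is $\tilde g:\mathcal Y\to[0,1]$ such that*
$$|\mathbb E_{\nu_e}[g\psi]-\mathbb E_\mu[\tilde g\psi]|\le\eta(e)\qquad\text{for all }\psi\in\Psi.$$
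*For $g\equiv1$, one may take $\tilde g\equiv1$.*

The proof uses three standard inequalities. Let $\Omega$ be finite, let $(\omega_y)_{y\in\Omega}$ be independent uniform signs, and let $\phi$ range over a compact subset of $\mathbb R^\Omega$.

- *Symmetrization* [20, Lemma 6.3]. For independent bounded variables $\xi_y$, independent of the signs,
$$\mathbb E\max_\phi\Big|\sum_y(\xi_y-\mathbb E\xi_y)\phi(y)\Big|\le2\,\mathbb E\max_\phi\Big|\sum_y\omega_y\xi_y\phi(y)\Big|.$$
- *Contraction* [20, Theorem 4.12]. For $1$-Lipschitz functions $\kappa_y$ with $\kappa_y(0)=0$,
$$\mathbb E\max_\phi\Big|\sum_y\omega_y\kappa_y(\phi(y))\Big|\le2\,\mathbb E\max_\phi\Big|\sum_y\omega_y\phi(y)\Big|.$$
- *Maximal inequality* [21, Section 2.5]. If $\phi$ ranges over $N$ vectors in $[0,1]^\Omega$, then $\mathbb E\max_\phi|\sum_y\omega_y\phi(y)|\le\sqrt{2|\Omega|\ln(2N)}$.

*Proof of Lemma 3.* Let $\mathbf M$ be an $F\times D$ Vandermonde matrix, any $F$ columns of which are independent. Write $y_1,\dots,y_p$ for the columns of $y\in\mathcal Y$. Define $\Phi=(\Phi_{s+1},\dots,\Phi_p)$ by
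$$\Phi_h(y)=\mathbf My_h+\rho_h(y_1,\dots,y_{h-1}),\tag{8}$$
where the $\rho_h$ are independent uniformly random tables with values in $\mathbb F_q^F$.

*Uniformity.* Choose $F$ rows. Fix all other rows and the first $s$ columns. The equations $\Phi_h(y)=e_h$ then determine the remaining entries uniquely, one column at a time. This proves (a) for every choice of tables.

*Duality.* Let $\Psi_0$ be the class of products of $\{0,1\}$-valued blind functions, and let $\mathcal H$ be the convex hull of $\Psi_0\cup(-\Psi_0)$. Writing each factor as an average of its threshold indicators shows that $\Psi\subseteq\mathcal H$. Define
$$\eta(e)=\max_{\phi\in\mathcal H}\big|\mathbb E_{\nu_e}\phi_+-\mathbb E_\mu\phi_+\big|.$$
By the minimax theorem,
$$\min_{0\le\tilde g\le1}\ \max_{\phi\in\mathcal H}\big(\mathbb E_{\nu_e}[g\phi]-\mathbb E_\mu[\tilde g\phi]\big)=\max_{\phi\in\mathcal H}\big(\mathbb E_{\nu_e}[g\phi]-\mathbb E_\mu\phi_+\big)\le\eta(e),$$
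where we used $g\phi\le\phi_+$. Since $\mathcal H=-\mathcal H$, this proves (b). The assertion for $g\equiv1$ follows from $\psi=\psi_+$.

*The size of $\eta$.* Fix $e$. Let $\mu_h$ be uniform on the matrices satisfying $\Phi_k(y)=e_k$ for $s<k\le h$. Thus $\mu_s=\mu$ and $\mu_p=\nu_e$. We compare $\mu_h$ with $\mu_{h-1}$.

Fix the tables before $\rho_h$. Let $\Omega$ be the set of prefixes $(y_1,\dots,y_{h-1})$ that satisfy the earlier equations. Under $\mu_{h-1}$, the prefix is uniform on $\Omega$ and the remaining columns are independent and uniform. The $h$th equation holds with probability exactly $q^{-F}$. Therefore $\mathbb E_{\mu_h}\phi_+-\mathbb E_{\mu_{h-1}}\phi_+$ is the average, over $y_h,\dots,y_p$, of
$$\frac{q^F}{|\Omega|}\sum_{z\in\Omega}(\xi_z-q^{-F})\,\phi_+(z,y_h,\dots,y_p),\tag{9}$$
where $\xi_z$ indicates that $\rho_h(z)=e_h-\mathbf My_h$.

Fix $y_h,\dots,y_p$. The $\xi_z$ are independent, with mean $q^{-F}$. Apply symmetrization, then contraction with $\kappa_z(x)=\xi_zx_+$. The resulting maximum over $\mathcal H$ equals the maximum over $\Psi_0$. Hence the expected maximum of the absolute value of (9) is at most
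$$4q^F\sqrt{2\ln(2N)/|\Omega|},\tag{10}$$
where $N$ is the number of restrictions of members of $\Psi_0$ to $\Omega$.

For any set of $F$ rows, each element of $\Omega$ agrees outside those rows with exactly $q^{Fs}$ elements of $\Omega$. Indeed, the first $s$ entries of those rows are free, and (8) determines the rest. A member of $\Psi_0$ can be written with one factor for each set of $F$ ignored rows. Consequently
$$\log_2N\le\binom DF|\Omega|q^{-Fs},\qquad |\Omega|q^{-Fs}\ge1,$$
and (10) is $O(q^{-Fs/2})$.

Averaging over the fixed columns and summing over $h$ gives $\mathbb E_\rho\,\eta(e)=O(pq^{-Fs/2})$, uniformly in $e$. Some choice of tables satisfies this bound on average over $e$. ∎

### E. Achievable Scheme for Arbitrary $K$, $T$ and $G$

Take $\ell$ and $d$ divisible by $F$, and set
$$s=2d/F,\qquad p=s+(2\ell+2dr)/F.$$
Cut each groupwise key into $\binom G2$ pieces of $p$ symbols, one for each pair of its holders. The $D$ pieces assigned to a pair $\pi$ form the rows of a matrix $Y_\pi\in\mathcal Y$. These matrices are independent and uniform. Both users in $\pi$ compute $E_\pi=\Phi(Y_\pi)$, and all users broadcast (6). By (1),
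$$L_X=L,\qquad L_S=\binom G2p=\frac{n(n-1)}B\Big(\frac Lm+(r+1)d\Big).\tag{11}$$

A coalition that meets $\pi$ holds all of $Y_\pi$. A coalition disjoint from $\pi$ misses at least $F$ rows. By Lemma 3(a), given $Z_{\mathcal A}$, the keys $E_\pi$ with $\pi\cap\mathcal A=\emptyset$ are independent and uniform. Lemma 2(a) now gives $(0,0)$-security.

**Lemma 4.** *Every product test for this scheme has advantage $O((L+d)q^{-d})$.*

*Proof.* Consider a test for $(i,j)$, and fix $Y_\pi$ for all pairs disjoint from $\{i,j\}$. For the other $2K-3$ pairs, sample uniform keys $e=(e_\pi)$ first and then, independently, $Y_\pi\sim\nu_{e_\pi}$. This gives the correct joint law. The messages are a function of $e$ and the input.

We process these pairs one at a time, changing the law of $Y_\pi$ from $\nu_{e_\pi}$ to $\mu$ while still computing $X$ from $e$. Throughout, the factor of coalition $\mathcal A$ will be a $[0,1]$-valued function of $X$, the rows held by $\mathcal A$, and the $e_\pi$ for which $\pi$ meets $\mathcal A$.

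Suppose $\pi=\{i,u\}$ or $\{j,u\}$, where $u$ belongs to coalition $\mathcal A_0$. Since the coalitions are disjoint, no other coalition meets $\pi$. For each value of its other arguments, including $e_\pi$, regard $g_{\mathcal A_0}$ as a function of $Y_\pi$. Replace it by the function supplied by Lemma 3(b). This replacement does not depend on whether the input is $w$ or $w^\beta$.

Condition on $e$ and on all other matrices. Then $X$ is fixed, and the product of the other factors, as a function of $Y_\pi$, belongs to $\Psi$. Making the replacement and changing the law of $Y_\pi$ to $\mu$ therefore changes the conditional expectation by at most $\eta(e_\pi)$. For $\pi=\{i,j\}$, all factors are blind, and the case $g\equiv1$ gives the same bound.

Each step costs $O(pq^{-d})$ after averaging over $e$. At the end, the matrices are independent of $e$. Once they are fixed, we have a test covered by Lemma 2(b). The original advantage is thus $O(pq^{-d})+2rLq^{-d}$, and $p=O(L+d)$. ∎

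Given a budget $c=O(L)$, let $d$ be the least multiple of $F$ that is at least $c+\sqrt L$. By Lemmas 1 and 4, the scheme is $(c,O(Lq^{-\sqrt L}))$-secure.

For $(m,r)=(n,n)$ and $c=o(L)$, equation (11) gives $L_S/L\to R_0$. For $c=CL$, the two choices of $(m,r)$ give the first two bounds in (4), for all $2\le G\le n$. Letting $C\to0$ completes the achievability proof of Theorem 1.

### F. A Scheme for Large Collusion Rates

We prove the last bound in (4) by counting protocols. For this scheme we claim statistical security only.

For a pair $\pi$, let $U_\pi$ be the list of all $D$ keys that it shares, and let $\rho_\pi$ be an independent uniformly random table with values in $\mathbb F_q^L$. Set
$$X_k=W_k+\sum_{u>k}\rho_{\{k,u\}}(U_{\{k,u\}})-\sum_{u<k}\rho_{\{k,u\}}(U_{\{k,u\}}).$$
The masks cancel in the sum. Put $c=CL$ and $d=\lceil\sqrt L\rceil$, and take the least $L_S$ with $FL_S\ge(n-1)L+c+3d$.

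Fix $\pi=\{i,j\}$, all other tables, and all keys outside $U_\pi$. Also fix $w_i+w_j$ and the inputs of the other users. The list $U_\pi$ takes $N=q^{DL_S}$ values. Enlarge each coalition to a $t$-subset $\mathcal A$ of $[K]\setminus\pi$; overlaps do no harm in this argument.

Such a set misses $F$ keys of $U_\pi$. Its keys determine its own messages, and the sum of all messages is fixed. Hence $(Z_{\mathcal A},X)$ lies in a set of size
$$Nq^{-FL_S+(n-1)L}\le Nq^{-c-3d}$$
that depends on neither $\rho_\pi$ nor $w_i$. An attack is a tree with at most $2q^c$ nodes, each labelled by a coalition and a function of its view. There are therefore $\exp(O(Nq^{-3d}))$ attacks on these sets of views.

For a given attack and a given $w_i$, the probability of output $1$ is an average of $N$ bits, one for each value of $U_\pi$. These bits are independent over the choice of $\rho_\pi$. Their expectations do not depend on $w_i$, since $w_i+\rho_\pi(U_\pi)$ is uniform. By Hoeffding's inequality, the average deviates from its expectation by more than $q^{-d}$ with probability at most $2\exp(-2Nq^{-2d})$.

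Take a union bound over the attacks and over the $q^{O(L)}$ choices of pair, inputs and outside keys. Since $d\to\infty$ and $Nq^{-3d}\ge q^{(n-1)L}$, the total failure probability tends to zero. For some tables, then, every step $w\to w^\beta$ changes the output probability by at most $2q^{-d}$. As in Lemma 1, the scheme is $(c,2Kq^{-d})$-secure. Its key rate tends to $(n-1+C)/F$.

## V. Converse

All attacks below, apart from one preliminary test, use the coalition $\mathcal A=[n+1:K]$ and the singletons $\{3\},\dots,\{n\}$. They distinguish the all-zero input from an equivalent input $0^\beta=(\beta,-\beta,0,\dots,0)$.

### A. The Converse for Example 2

Here $\mathcal A=\{5\}$ misses four keys. Security forces the messages to use about $3L$ symbols of their randomness. Once user 5 guesses the inputs, about $q^{4L_S-3L}$ key tuples remain possible. Users 3 and 4 can help it check the guess by sending hashes of total length about $4L_S-3L$. This suggests $R_S\ge(3+C)/4$.

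Alternatively, users 3 and 4 can send $S_{\{1,2,3\}}$ and $S_{\{1,2,4\}}$. User 5 then knows everything shared by users 1 and 2, and can take the place of user 2 in a simulated aggregation. At communication rate $1$, this suggests $R_S\ge C/2$. We now prove both bounds in general.

### B. General Converse Proof

For fixed keys, each encoder is injective in its input. Otherwise another user would have to decode two different sums from the same data. In particular, $R_X\ge1$.

#### 1) Checking a guess

**Lemma 5.** *Every achievable triple satisfies $R_S\ge(n-1+C)/B$, provided that $G\ge3$, or that $G=2$ and $R_S<1$.*

*Proof.* Suppose that $BR_S-(n-1)<C$, and consider a $(CL,\varepsilon)$-secure scheme with $\varepsilon=o(1)$.

Let $\mathcal L(z,x,w)$ be the set of values of the $B$ keys missed by $\mathcal A$ that produce messages $x$ when $Z_{\mathcal A}=z$ and the input is $w$. For fixed $(z,x)$, injectivity makes these sets disjoint. The law of $(Z_{\mathcal A},X)$ on input $w$ is
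$$P_w(z,x)=\Pr[Z_{\mathcal A}=z]\;|\mathcal L(z,x,w)|\;q^{-BL_S}.$$
Let $\bar P$ be the average of $P_w$ over the $q^{(n-1)L}$ inputs that vanish on $\mathcal A$ and sum to zero. By disjointness,
$$\bar P(z,x)\le\Pr[Z_{\mathcal A}=z]\,q^{-(n-1)L}.$$
Let $\mathcal E=\{P_0>2\bar P\}$. Security against $\mathcal A$ alone gives
$$P_0(\mathcal E)\le\bar P(\mathcal E)+\varepsilon\le P_0(\mathcal E)/2+\varepsilon.$$
So on input $0$, with probability at least $1-2\varepsilon$, the list $\mathcal L_2=\mathcal L(Z_{\mathcal A},X,0)$ satisfies
$$|\mathcal L_2|\le2q^{BL_S-(n-1)L}.\tag{12}$$

Assign each missed key to one of its holders in $[3:n]$, and let $Q_k$ be the string of keys assigned to user $k$. The only key left unassigned is $S_{\{1,2\}}$, when $G=2$. The attack uses incremental hashing, as in [22], with an independent shared random hash function for each $k$. Put $\theta=\lceil\sqrt L\rceil$.

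If $\mathcal L_2$ is empty, the output is $0$. Otherwise the attack runs stages $k=3,\dots,n$. Round $\alpha=1,2,\dots$ of stage $k$ proceeds as follows.

1. User $k$ extends the hash of $Q_k$ on the board to $(\alpha+1)\theta$ symbols.
2. Coalition $\mathcal A$ looks for a string with this hash that occurs as $Q_k$ in at least a fraction $q^{-\alpha\theta}$ of $\mathcal L_{k-1}$. It writes one symbol to report whether it found one.
3. If it did, the stage ends, and $\mathcal L_k$ consists of the elements of $\mathcal L_{k-1}$ in which $Q_k$ equals that string.

The output is $1$ if all stages end within $CL$ symbols, and $0$ otherwise.

Round $\alpha$ has at most $q^{\alpha\theta}$ candidates, and they are determined independently of that stage's hash function. A wrong candidate matches with probability at most $q^{-\theta}$. The probability of any false match is therefore $O(Lq^{-\theta})=o(1)$.

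On input $0$, without false matches, the true keys stay in every list. Stage $k$ ends by round $1+\theta^{-1}\log_q(|\mathcal L_{k-1}|/|\mathcal L_k|)$. The costs telescope to at most $\log_q|\mathcal L_2|+O(\sqrt L)$. When (12) holds, this is below $CL$ for large $L$. The output is $1$ with probability $1-o(1)$.

Now take the input $0^\beta$, with $\beta$ uniform. Without false matches, output $1$ requires an element of $\mathcal L_2$ that agrees with all the true assigned keys. If $G\ge3$, injectivity forces $\beta=0$. If $G=2$, then given the true keys, each candidate value of $S_{\{1,2\}}$ is compatible with at most one $\beta$. That event has probability at most $q^{L_S-L}=o(1)$. In either case, some $\beta$ gives output $1$ with probability $o(1)$, contradicting (2). ∎

#### 2) Simulating a user

**Lemma 6.** *If $G\ge3$, every achievable triple satisfies*
$$FR_S+(n-2)(R_X-1)\ge C.$$

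*Proof.* Define modified keys by $S^*_{\mathcal G}=S_{\mathcal G}$ if $1\in\mathcal G$, and $S^*_{\mathcal G}=0$ otherwise. Every user $k$ can compute its modified list $Z_k^*$, and $Z_1^*=Z_1$.

Coalition $\mathcal A$ misses $F$ of the keys shared by users 1 and 2. Since $G\ge3$, each has a holder in $[3:n]$, who writes it on the board. Now $\mathcal A$ knows $Z_2^*$.

The shared coins specify $Lq^{L_X-L}$ independent uniform strings in $\mathbb F_q^{L_X}$. By injectivity, the image of $f_k(\cdot,Z_k^*)$ has density $q^{L-L_X}$. It therefore contains one of these strings except with probability at most $\exp(-L)$. Each user $k\in[3:n]$ finds such a string, say $f_k(w_k^*,Z_k^*)$, and writes its index and the first symbol of $w_k^*$.

Coalition $\mathcal A$ computes $f_u(0,Z_u^*)$ for $u\in\mathcal A\cup\{2\}$. Together with the selected strings and the real message $X_1$, these form a valid execution with keys $S^*$. The decoder of user $K$ returns $W_1+\sum_{k=3}^nw_k^*$. Thus $\mathcal A$ learns the first symbol of $W_1$ with probability $1-o(1)$.

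This distinguishes $0$ from $0^\beta$ whenever the first symbol of $\beta$ is nonzero. The cost is $FL_S+(n-2)(L_X-L)+O(\log L)$, which must therefore exceed $CL$ for large $L$. ∎

#### 3) Completing the proofs of Theorems 1 and 2

Lemma 5 gives $R_S\ge(n-1+C)/B$ for $G\ge3$, and $R_S\ge\min\{1,(n-1+C)/B\}$ for $G=2$. These inequalities and that of Lemma 6 pass to the closure.

For $G=2$ we have $R_0=2/n<1$. Hence, for every $G$, we obtain $R_S\ge R_0$, with strict inequality when $C>0$. This completes Theorem 1.

Setting $R_X=1$ gives (3). For $G=n$ we have $B=F=1$. Lemma 5, which holds at every $R_X$, then matches the scheme of Section IV-F. This completes Theorem 2. ∎

#### 4) Proof of Theorem 3

In a linear scheme, $(Z_3,\dots,Z_K,X)$ is uniform on a subspace $\mathcal U$ when the input is $0$, and on a coset of $\mathcal U$ when the input is $0^\beta$.

If this coset differs from $\mathcal U$, some linear functional is zero on $\mathcal U$ and a nonzero constant on the coset. Each user in $[3:n]$ writes the contribution of its own keys to this functional, and $\mathcal A$ adds the remaining terms. This attack has cost $n-2$ and distinguishes the two inputs with certainty.

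Security therefore forces every such coset to equal $\mathcal U$, and so to contain $0$. For each $\beta$, some key assignment with $Z_3=\dots=Z_K=0$ produces $X=0$ on input $0^\beta$. By injectivity, the $q^L$ values of $\beta$ need distinct assignments. There is one assignment with $Z_3=\dots=Z_K=0$ when $G\ge3$, and there are $q^{L_S}$ when $G=2$. Hence $G=2$ and $L_S\ge L$. ∎

## VI. Conclusion

For $n\ge3$, the optimal rates of DSA with groupwise keys can also provide statistical security against any number of disjoint passive coalitions that exchange $o(L)$ symbols. They cannot do so at any positive collusion rate, and the improvement requires nonlinear encoders.

Three questions remain open here. The exact key rate at positive collusion rates is undetermined for $G<n$. For $G\ge3$, our schemes use random tables of exponential size, and we give no efficient construction. Finally, Lemmas 2 and 4 rely on disjointness, and we do not know whether Theorem 1 extends to overlapping coalitions.
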